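# The policy number of two-stage distributionally robust binary programs with objective uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when K-adaptability is exact for two-stage binary programs whose constraints are deterministic and whose costs are affine in compactly supported uncertain parameters. The objective may be any convex risk functional, and the ambiguity set is arbitrary. A fixed number of policies solves all instances if and only if the distributions that are undominated in the convex order have boundedly many atoms. If the functional is also tame (for example, semialgebraic), then the least such number is the maximum over j of j plus the dimension of the set of j-point supports of these distributions. This formula gives exact counts for Wasserstein and total variation balls of small radius, as well as the Helly number of every closed semialgebraic set. Without tameness or finiteness, the worst-case optimality gap still decays with the same polynomial exponent as the gap of the stochastic programs defined by worst-case distributions.

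*Keywords:* Distributionally robust optimization, Integer programming, K-adaptability, Helly numbers

## 1. Introduction

We consider two-stage programs with objective uncertainty,

$$
\begin{array}{ll}
\text{minimize} & \rho\Big[\min\limits_{y\in\mathcal Y}\big\{\hat\xi^\top(Cx+Qy): Tx+Wy\le h\big\}\Big]\\
\text{subject to} & x\in\mathcal X .
\end{array}\tag{DPO}
$$

The parameters $\xi$ range over a compact set $\Xi\subset\mathbb R^d$, and $\hat\xi=(1,\xi)$. The decision $x$ is taken before $\xi$ is observed, and the decision $y\in\mathcal Y\subseteq\{0,1\}^M$ afterwards. The convex risk functional $\rho$ maps the cost, viewed as a function of $\xi$, to a real number. A leading example is the worst-case optimized certainty equivalent

$$
\rho(f)=\sup_{\mathbb P\in\mathcal P}\ \inf_{\theta\in\mathbb R}\ \theta+\mathbb E_{\mathbb P}[U(f-\theta)] \tag{1}
$$

for an ambiguity set $\mathcal P$ and a convex nondecreasing disutility function $U$, provided that it is finite.

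The K-adaptability problem [4,12,13] commits to $K$ second-stage policies in advance:

$$
\begin{array}{ll}
\text{minimize} & \rho\Big[\min\limits_{k\le K}\ \hat\xi^\top(Cx+Qy^k)\Big]\\
\text{subject to} & x\in\mathcal X,\quad y^k\in\mathcal Y,\quad Tx+Wy^k\le h\quad\forall k\le K .
\end{array}\tag{DPO$_K$}
$$

We call the least $K$ for which the two optimal values agree, whatever the remaining problem data, the *policy number* $\kappa$ of $\rho$.

Hanasusanto, Kuhn and Wiesemann [13] prove that $I(\min\{\dim\mathcal Y,\operatorname{rk}Q\}+1)$ policies suffice if $\mathcal P$ is given by convex piecewise linear moment bounds and $U$ has $I$ affine pieces. Their persistence analysis also yields worst-case distributions with at most $I$ atoms. Sparse worst-case distributions alone, however, do not explain why few policies suffice. Ambiguity sets with a prescribed mean and covariance matrix always admit such distributions, but their policy number is typically infinite.

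We show that $\kappa$ is governed by the *undominated* distributions, which nature cannot improve through a mean-preserving contraction. Let $m$ be the supremum of their support sizes, and let $\Sigma_j$ be the set of their $j$-point supports. For every convex risk functional, $\kappa$ is finite if and only if $m$ is finite, and $m\le\kappa\le m(d+1)$. If $m$ is finite and $\rho$ is tame, then

$$
\kappa=\max_{j\le m}\ \big(j+\dim\Sigma_j\big).
$$

Thus each scenario of nature costs one policy, and each degree of freedom in placing the scenarios costs one more. We also compare the optimality gap for arbitrary $K$ with that of ordinary stochastic programs. We do not treat constraint uncertainty or the complexity of finding the policies.

Earlier bounds on the number of policies are sufficient conditions for particular models. They cover convex uncertainty sets [6,12,20], concave costs [16] and the moment sets of [13]. Approximation guarantees are available for robust problems [15,16] and for right-hand side uncertainty [11]. The rates of [18] hold for general risk measures, but they depend on the ambient dimension rather than on the ambiguity set.

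The closest structural results concern the Helly number $h(S)$ of a set $S\subseteq\mathbb R^d$. For compact $S$, this is the policy number of $\rho(f)=\max_S f$. It is known for lattices [8] and mixed-integer spaces [3,14], and Hoffman [14] expresses it through empty polytopes when $S$ is discrete. For closed proper subsets $S$, Averkov [2] and Conforti and Di Summa [7] determine it up to a factor of $d+1$ through maximal $S$-free convex sets. Our inequality $m\le\kappa\le m(d+1)$ is the counterpart of their result for risk functionals. To our knowledge, the exact formula is new even for Helly numbers.

Section 2 describes the model. Section 3 determines the policy number, Section 4 studies the optimality gap, and Section 5 contains examples.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\dim$ is the Hausdorff dimension, with $\dim\emptyset=-\infty$. Concave functions are understood to be continuous on $\Xi$. We call $g$ strongly concave if $g+\sigma\|\cdot\|^2$ is concave for some $\sigma>0$. For a nonempty family $\mathcal L$ of functions we write $f_{\mathcal L}=\inf_{\ell\in\mathcal L}\ell$. Distributions on $\Xi$ carry the weak topology, in which they form a compact set.

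## 2. Problem formulation

**Risk functional.** We take $\Xi$ to be compact and convex with nonempty interior. Smaller or nonconvex supports can be encoded in $\rho$. We assume that $\rho:C(\Xi)\to\mathbb R$ is convex and monotone, and that $\rho(f+a)=\rho(f)+a$ for constants $a$. Then $\rho$ is 1-Lipschitz in the supremum norm, and it has the representation [10, Chapter 4]

$$
\rho(f)=\max_{\mathbb Q}\ \Phi(f,\mathbb Q),\qquad \Phi(f,\mathbb Q)=\mathbb E_{\mathbb Q}[f]-c(\mathbb Q).
$$

Here $\mathbb Q$ ranges over the distributions on $\Xi$, and the penalty $c(\mathbb Q)=\sup_f\mathbb E_{\mathbb Q}[f]-\rho(f)$ is convex and lower semicontinuous. The maximizers are the subgradients of $\rho$ at $f$, and we call them the *worst-case distributions* of $f$. For a worst-case expectation over a closed convex set $\mathcal P$, the penalty is $0$ on $\mathcal P$ and $+\infty$ elsewhere.

**Policy number.** For fixed $x$, the feasible policies define a finite family of affine cost functions. Every such family arises when $\mathcal Y$ consists of the unit vectors. Hence $\kappa$ is the least $K$ such that every finite family $\mathcal L$ of affine functions has a subfamily $\mathcal S$ with $|\mathcal S|\le K$ and $\rho(f_{\mathcal S})=\rho(f_{\mathcal L})$. If no such $K$ exists, then $\kappa=\infty$.

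**Undominated distributions.** We write $\mathbb Q'\preceq\mathbb Q$ if $\mathbb E_{\mathbb Q'}[f]\ge\mathbb E_{\mathbb Q}[f]$ for all concave $f$, that is, if $\mathbb Q'$ is a mean-preserving contraction of $\mathbb Q$. We say that $\mathbb Q'$ *dominates* $\mathbb Q$ if, in addition, $c(\mathbb Q')\le c(\mathbb Q)$. In that case $\Phi(f,\mathbb Q')\ge\Phi(f,\mathbb Q)$ for all concave $f$. A distribution is *undominated* if it has finite penalty and no other distribution dominates it.

We set

$$
m=\sup\{|\operatorname{supp}\mathbb Q|:\mathbb Q\text{ undominated}\}.
$$

The set $\Sigma_j\subseteq\Xi^j$ consists of the tuples of $j$ distinct points that form the support of an undominated distribution. If $m<\infty$, we define

$$
\nu=\max_{j\le m}\,(j+\dim\Sigma_j).
$$

**Tameness.** We call $\rho$ *tame* if $\Xi$ and, for every $K$, the map $(\ell_1,\dots,\ell_K)\mapsto\rho(\min_k\ell_k)$ on the coefficients of $K$ affine functions are definable in one o-minimal structure on the real field. In particular, it suffices that they are semialgebraic. This holds in [13], where the map is the optimal value of a linear program.

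## 3. The policy number

**Theorem 1.** *Let $\rho$ be any risk functional as in Section 2. If $m=\infty$, then $\kappa=\infty$. If $m<\infty$, then*

$$
m\le\kappa\le\nu\le m(d+1).
$$

*The upper bounds remain valid if the costs are arbitrary concave functions of $\xi$.*

**Theorem 2.** *If $\rho$ is tame and $m<\infty$, then $\kappa=\nu$.*

We do not know whether tameness can be dropped from Theorem 2. The lower bounds of Theorem 1 are proved in Section 3.1, its upper bounds in Section 3.2, and Theorem 2 in Section 3.3.

### 3.1. Exposed distributions and convex recourse

We call $\mathbb Q$ *exposed* if it is a worst-case distribution of a strongly concave function that is continuously differentiable on a neighborhood of $\Xi$.

**Lemma 1.**

*(a) If $\mathbb Q'\preceq\mathbb Q$ and $\mathbb E_{\mathbb Q'}[g]\le\mathbb E_{\mathbb Q}[g]$ for a strongly concave $g$, then $\mathbb Q'=\mathbb Q$. In particular, $\preceq$ is antisymmetric.*

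*(b) Every distribution with finite penalty is dominated by an undominated one.*

*(c) Exposed distributions are undominated.*

**Proof.** For (a), let $\varphi$ be a polynomial. The functions $g\pm\varepsilon\varphi$ are concave on $\Xi$ for small $\varepsilon>0$, so $\mathbb E_{\mathbb Q'}[\varphi]=\mathbb E_{\mathbb Q}[\varphi]$. Polynomials are dense in $C(\Xi)$.

For (b), minimize the expectation of $\|\xi\|^2$ over the compact set of dominating distributions, and apply (a) with $g=-\|\cdot\|^2$.

For (c), suppose that $g$ exposes $\mathbb Q$ and that $\mathbb Q'$ dominates $\mathbb Q$. Then $\Phi(g,\mathbb Q')\le\Phi(g,\mathbb Q)$ implies $\mathbb E_{\mathbb Q'}[g]\le\mathbb E_{\mathbb Q}[g]$, and (a) applies. □

**Lemma 2.** *Let $\mathcal G$ be a convex set of concave functions, let $\mu$ be a finite measure on $\Xi$, and let $f$ minimize $\rho(f)-\int f\,d\mu$ over $\mathcal G$. Then $f$ has an undominated worst-case distribution $\mathbb Q$ with*

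$$
\Phi(f',\mathbb Q)-\int f'\,d\mu\ \ge\ \rho(f)-\int f\,d\mu\qquad\forall f'\in\mathcal G. \tag{2}
$$

**Proof.** Since $\rho$ is convex and continuous, the first-order optimality condition provides a subgradient of $\rho$ at $f$ that satisfies (2). Replace it by a dominating undominated distribution $\mathbb Q$. This preserves (2), and the choice $f'=f$ shows that $\mathbb Q$ is a worst-case distribution of $f$. □

The next lemma adapts the density argument of Arrow, Barankin and Blackwell [1]. Define

$$
\bar c(\mathbb Q)=\sup\{\mathbb E_{\mathbb Q}[f]-\rho(f):f\text{ concave}\}\le c(\mathbb Q).
$$

**Lemma 3.** *If $\bar c(\mathbb Q)<\infty$, then some limit $\mathbb Q'$ of exposed distributions satisfies $\mathbb Q'\preceq\mathbb Q$ and $c(\mathbb Q')\le\bar c(\mathbb Q)$. In particular, every undominated $\mathbb Q$ is a limit of exposed distributions and satisfies $c(\mathbb Q)=\bar c(\mathbb Q)$.*

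**Proof.** Concave functions on $\Xi$ are uniform limits of finite minima of affine functions, and these minima can be smoothed. Hence there are smooth concave functions $f_1,f_2,\dots$ on $\mathbb R^d$ that are dense among the concave functions on $\Xi$.

Apply Lemma 2 with $\mu=\mathbb Q$ to the compact set $\mathcal G_n=\operatorname{conv}\{f_1,\dots,f_n\}-\|\cdot\|^2/n$. We obtain an exposed distribution $\mathbb Q_n$ with

$$
\Phi(f,\mathbb Q_n)\ge\mathbb E_{\mathbb Q}[f]-\bar c(\mathbb Q)\qquad\forall f\in\mathcal G_n .
$$

Let $\mathbb Q'$ be a cluster point of $(\mathbb Q_n)$. Since $c$ is lower semicontinuous, $\mathbb Q'$ satisfies this inequality for every $f_k$, and hence for every concave $f$. Taking $f=0$ gives $c(\mathbb Q')\le\bar c(\mathbb Q)$. Replacing $f$ by $tf$ and letting $t\to\infty$ gives $\mathbb Q'\preceq\mathbb Q$. If $\mathbb Q$ is undominated, it follows that $\mathbb Q'=\mathbb Q$. □

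We can now show that $m$ is exactly the policy number for convex recourse.

**Proposition 1.**

*(a) If $m<\infty$, then every nonempty compact convex family $\mathcal L$ of affine functions has a subfamily $\mathcal S$ with $|\mathcal S|\le m$ and $\rho(f_{\mathcal S})=\rho(f_{\mathcal L})$.*

*(b) For every positive integer $K<m$, there is a finite family $\mathcal L$ of affine functions with $\rho(f_{\mathcal S})>\rho(f_{\mathcal L})$ for all $\mathcal S\subseteq\operatorname{conv}\mathcal L$ of size at most $K$.*

**Proof.** (a) Let $\mathcal G$ consist of the functions $f_{\mathcal S}$ for nonempty compact $\mathcal S\subseteq\mathcal L$. This set is compact, being a continuous image of the space of such $\mathcal S$ in the Hausdorff metric. It is convex because $\lambda f_{\mathcal S}+(1-\lambda)f_{\mathcal S'}=f_{\lambda\mathcal S+(1-\lambda)\mathcal S'}$.

Let $\mu$ be $\eta>0$ times Lebesgue measure on $\Xi$, and take $f$ and $\mathbb Q$ as in Lemma 2. At each of the at most $m$ atoms of $\mathbb Q$, choose a member of $\mathcal L$ that majorizes $f$ and agrees with it at that atom. The minimum $f'$ of these members satisfies $f'\ge f$ and $\Phi(f',\mathbb Q)=\rho(f)$. Inequality (2) then gives $\int f'd\mu\le\int f\,d\mu$, so $f'=f$.

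Thus $f$ is the minimum of at most $m$ members of $\mathcal L$. Its optimality implies $\rho(f)\le\rho(f_{\mathcal L})+O(\eta)$. Let $\eta\downarrow0$ and use the compactness of $\mathcal L^m$.

(b) The support size is lower semicontinuous. By Lemma 3, some function $g$ therefore exposes a distribution $\mathbb Q$ with more than $K$ support points. Let $\tau_\zeta$ be the tangent of $g$ at $\zeta$, and set $\mathcal T=\operatorname{conv}\{\tau_\zeta:\zeta\in\Xi\}$.

Every member of $\mathcal T$ majorizes $g$ and agrees with it in at most one point of $\Xi$. Any $\mathcal S\subseteq\mathcal T$ with $|\mathcal S|\le K$ thus satisfies

$$
\rho(f_{\mathcal S})\ge\Phi(f_{\mathcal S},\mathbb Q)>\rho(g).
$$

As $\mathcal T^K$ is compact, $\rho(f_{\mathcal S})\ge\rho(g)+\varepsilon$ for some $\varepsilon>0$ independent of $\mathcal S$. Let $\mathcal L$ consist of finitely many tangents with $f_{\mathcal L}\le g+\varepsilon/2$. □

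Part (b) proves $\kappa\ge m$, including the case $m=\infty$. Part (a) and Carathéodory's theorem show that $m(\min\{\dim\mathcal Y,\operatorname{rk}Q\}+1)$ policies suffice in any given instance.

### 3.2. Persistence

Let $\ell_1,\dots,\ell_N$ be concave functions, where $N\ge2$, and let $f=\min_k\ell_k$. For a proper subset $J$ of the indices, set $f_{-J}=\min_{k\notin J}\ell_k$. We call the family *irredundant* if $\rho(f_{-\{k\}})>\rho(f)$ for all $k$. Policy $k$ is a best choice on the closed set $\Xi_k=\{\xi\in\Xi:\ell_k(\xi)=f(\xi)\}$.

Different policies may be needed against different distributions. The following result, whose proof is of Knaster–Kuratowski–Mazurkiewicz type, shows that a single undominated distribution gives all of them positive persistence.

**Proposition 2.** *For every irredundant family there is an undominated distribution $\mathbb Q$ with $\mathbb Q(\Xi_k)>0$ for all $k$.*

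**Proof.** Let $\mathbb Q_k$ be a worst-case distribution of $f_{-\{k\}}$. For $\lambda$ in the probability simplex $\Delta\subset\mathbb R^N$, define

$$
\mathcal D(\lambda)=\Big\{\mathbb Q:\ \mathbb Q\preceq\sum_k\lambda_k\mathbb Q_k,\quad c(\mathbb Q)\le\sum_k\lambda_kc(\mathbb Q_k)\Big\}.
$$

This set contains $\sum_k\lambda_k\mathbb Q_k$, and the graph of $\mathcal D$ is convex and compact. Let $v(\lambda)$ be the minimum of $\mathbb E_{\mathbb Q}[\|\xi\|^2]$ over $\mathcal D(\lambda)$, and let $\Gamma(\lambda)$ be the convex set of minimizers. All members of $\Gamma(\lambda)$ are undominated by Lemma 1(a).

The function $v$ is finite and convex on a simplex, and hence upper semicontinuous [19, Theorem 10.2]. Therefore $\Gamma$ has a closed graph.

Next, let $\Pi(\lambda)\subseteq\Delta$ consist of the vectors $(\mu_1(\Xi),\dots,\mu_N(\Xi))$, where each $\mu_k$ is a nonnegative measure supported on $\Xi_k$ and $\sum_k\mu_k\in\Gamma(\lambda)$. These are the persistence vectors that arise under all ways of breaking ties. The sets $\Pi(\lambda)$ are nonempty and convex, and $\Pi$ has a closed graph by weak compactness. Kakutani's theorem on $\Delta\times\Delta$ yields $(\lambda,\pi)$ with

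$$
\pi\in\Pi(\lambda),\qquad \lambda\in\arg\min_{\lambda'\in\Delta}\ \pi^\top\lambda' .
$$

Let $\mathbb Q=\sum_k\mu_k\in\Gamma(\lambda)$ be a distribution that generates $\pi$.

Suppose that some component of $\pi$ vanishes. Then $\pi_k=0$ for all $k$ in the support $J$ of $\lambda$. Hence $J$ is a proper subset of the indices, and $f_{-J}=f$ holds $\mathbb Q$-almost surely. Since $f_{-J}$ is concave and majorizes $f_{-\{k\}}$ for $k\in J$, we obtain

$$
\rho(f)\ \ge\ \Phi(f_{-J},\mathbb Q)\ \ge\ \sum_{k\in J}\lambda_k\Phi(f_{-J},\mathbb Q_k)\ \ge\ \sum_{k\in J}\lambda_k\,\rho(f_{-\{k\}})\ >\ \rho(f).
$$

This contradiction shows that $\mathbb Q(\Xi_k)\ge\pi_k>0$ for all $k$. □

**Proof of Theorem 1.** Only the upper bounds remain, so let $m<\infty$. The bound $\nu\le m(d+1)$ follows from $\dim\Sigma_j\le jd$.

An inclusion-minimal subfamily with the same risk as a given family is either a singleton or irredundant. Since $\nu\ge1$, it suffices to show that every irredundant family of concave functions $\ell_1,\dots,\ell_N$ satisfies $N\le\nu$.

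Irredundancy survives small uniform perturbations. We may thus assume that the $\ell_k$ are Lipschitz continuous, and that $(\ell_k+b_k)_k$ is irredundant for all $b$ in an open ball $B\subset\mathbb R^N$.

Fix $b\in B$. By Proposition 2, there are $j\le m$, a tuple $(\xi_1,\dots,\xi_j)\in\Sigma_j$ and a map $\sigma:\{1,\dots,N\}\to\{1,\dots,j\}$ such that policy $k$ is a best choice at $\xi_{\sigma(k)}$. Writing $t_i=\min_k(\ell_k(\xi_i)+b_k)$, we have

$$
b_k=t_{\sigma(k)}-\ell_k(\xi_{\sigma(k)})\qquad\forall k .
$$

There are finitely many pairs $(j,\sigma)$, so $B$ is covered by finitely many Lipschitz images of the sets $\Sigma_j\times\mathbb R^j$. Consequently,

$$
N=\dim B\le\max_{j\le m}\,(\dim\Sigma_j+j)=\nu .\qquad\square
$$

### 3.3. Tame risk functionals

We use the following properties of o-minimal structures [9].

- Sets described by first-order formulas in definable data are definable.
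- Given finitely many definable maps on a definable set, the set has a finite partition into definable $C^1$ submanifolds on which the maps are $C^1$ and have constant rank.
- The image of such a piece under one of the maps has dimension equal to the rank.
- Taking the closure of a definable set does not increase its dimension.

**Proof of Theorem 2.** By Theorem 1, it suffices to show that $\kappa\ge\nu$, and we may assume that $\nu\ge2$.

*Step 1: The undominated distributions are definable.* Let $E_j$ be the set of tuples $(p,\xi_1,\dots,\xi_j)$ with $p>0$ and distinct $\xi_i\in\Xi$ for which $\sum_ip_i\delta_{\xi_i}$ is an undominated distribution.

Finite minima of affine functions are dense among the concave functions. By Proposition 1(a), each of them is majorized by a minimum of $m$ affine functions with the same risk. The supremum defining $\bar c$ may therefore be restricted to minima of $m$ affine functions. Hence $\bar c$ is a definable function of the weights and atoms of a $j$-point distribution.

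If $\mathbb Q'$ has at most $m$ atoms, then the relation $\mathbb Q'\preceq\mathbb Q$ can also be tested on minima of $m$ affine functions. Indeed, one may keep a single active piece of the test function at each atom of $\mathbb Q'$.

We claim that $\mathbb Q$ is undominated if and only if $\bar c(\mathbb Q)<\infty$ and no $\mathbb Q'\ne\mathbb Q$ with at most $m$ atoms satisfies

$$
\mathbb Q'\preceq\mathbb Q,\qquad\bar c(\mathbb Q')\le\bar c(\mathbb Q). \tag{3}
$$

Suppose that $\mathbb Q$ is undominated and that $\mathbb Q'$ satisfies (3). Lemma 3 gives $\mathbb Q''\preceq\mathbb Q'$ with $c(\mathbb Q'')\le c(\mathbb Q)$. Then $\mathbb Q''=\mathbb Q$, and $\mathbb Q'=\mathbb Q$ by antisymmetry. Conversely, if $\bar c(\mathbb Q)<\infty$, then Lemmas 3 and 1(b) give an undominated $\mathbb Q'$ that satisfies (3). It has at most $m$ atoms, so the stated condition forces $\mathbb Q'=\mathbb Q$.

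Thus $E_j$ is definable, and so is the function $c=\bar c$ on $E_j$. Partition $E_1,\dots,E_m$ into finitely many definable $C^1$ manifolds $Z$ on which $c$ is $C^1$ and the projection onto the atoms has constant rank $r(Z)$. If $j(Z)$ denotes the number of atoms, then $\nu=\max_Z\,(j(Z)+r(Z))$.

*Step 2: Some piece with $j(Z)+r(Z)=\nu$ contains an exposed distribution.* Suppose not, and fix $j$ with $j+\dim\Sigma_j=\nu$. By Lemma 3, each point of $\Sigma_j$ is the support of a limit of exposed distributions. Along a subsequence, these distributions lie in a single piece $Z$, and their weights and atoms converge. Hence $j\le j(Z)$, and the point arises by selecting $j$ entries from a tuple in the closure of the projection of $Z$. It follows that $\Sigma_j$ is covered by finitely many sets of dimension at most

$$
r(Z)<\nu-j(Z)\le\nu-j,
$$

a contradiction.

*Step 3: Construction of the policies.* Let $g$ expose $\mathbb Q=\sum_{i=1}^jp_i\delta_{\xi_i}$ in a piece $Z$ with $j+r(Z)=\nu$. By the definition of the rank, there are sets $J_i\subseteq\{1,\dots,d\}$ with $\sum_i|J_i|=r(Z)$ such that the coordinates $(\xi_i)_s$, $s\in J_i$, can be given arbitrary velocities along $C^1$ curves in $Z$ through $\mathbb Q$. Set

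$$
u_{is}(\xi)=(\xi-\xi_i)_s\quad(s\in J_i),\qquad u_{i0}=-\sum_{s\in J_i}u_{is}.
$$

For fixed $i$, these $|J_i|+1$ functions sum to zero, and any $|J_i|$ of them are linearly independent.

Let $V_i$ be the closed set of points in $\Xi$ for which $\xi_i$ is a nearest atom, and let $\tau_\zeta$ be the tangent of $g$ at $\zeta$. For $\varepsilon>0$, consider the compact family

$$
\mathcal L=\{\tau_\zeta+\varepsilon u_{is}:\ i\le j,\ \zeta\in V_i,\ s\in J_i\cup\{0\}\}.
$$

We have $f_{\mathcal L}\le g$, since at $\xi\in V_i$ we can choose $\zeta=\xi$ and an index $s$ with $u_{is}(\xi)\le0$.

Strong concavity gives $\tau_\zeta(\xi)-g(\xi)\ge\sigma\|\xi-\zeta\|^2$ for some $\sigma>0$. Moreover, $V_i$ has positive distance from all atoms other than $\xi_i$. For small $\varepsilon$, every member of $\mathcal L$ is therefore at least $g$ at every atom, and equality at $\xi_i$ holds only for the *special* functions

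$$
\ell_{is}=\tau_{\xi_i}+\varepsilon u_{is},\qquad s\in J_i\cup\{0\}.
$$

Altogether there are $j+r(Z)=\nu$ distinct special functions.

*Step 4: Every special function is needed.* Let $\mathcal S\subseteq\mathcal L$ be finite and nonempty, and suppose that it omits $\ell_{ab}$. We show that $\rho(f_{\mathcal S})>\rho(g)$. Adding functions cannot increase the risk, so we may assume that $\mathcal S$ contains all other special functions.

If $J_a=\emptyset$, then $f_{\mathcal S}\ge g$ at all atoms, with strict inequality at $\xi_a$. Hence $\Phi(f_{\mathcal S},\mathbb Q)>\rho(g)$.

Otherwise, in a neighborhood of each $\xi_i$ in $\Xi$, only the special functions of that atom can attain the minimum. There we have

$$
f_{\mathcal S}\ \ge\ g+\varepsilon\min\{u_{is}:\ell_{is}\in\mathcal S\}.
$$

Choose a $C^1$ curve $\mathbb Q_t=\sum_ip_i(t)\delta_{\xi_i(t)}$ in $Z$, defined for $t$ near $0$, with $\mathbb Q_0=\mathbb Q$ and

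$$
u_{as}(\xi_a(t))=t+o(t)\quad(s\ne b),\qquad u_{is}(\xi_i(t))=o(t)\quad(i\ne a).
$$

The $C^1$ function $t\mapsto\Phi(g,\mathbb Q_t)$ is maximal at $t=0$, so it equals $\rho(g)+o(t)$. For small $t>0$ we conclude that

$$
\rho(f_{\mathcal S})\ \ge\ \Phi(f_{\mathcal S},\mathbb Q_t)\ \ge\ \rho(g)+\varepsilon p_at+o(t)\ >\ \rho(g).
$$

*Step 5: A finite instance.* By Step 4 and the compactness of $\mathcal L^{\nu-1}$, there is $\eta>0$ such that $\rho(f_{\mathcal S})\ge\rho(g)+\eta$ for all $\mathcal S\subseteq\mathcal L$ with $|\mathcal S|<\nu$. A finite $\eta/2$-net $\mathcal L'$ of $\mathcal L$ in the supremum norm satisfies $\rho(f_{\mathcal L'})\le\rho(g)+\eta/2$. The instance $\mathcal L'$ thus requires at least $\nu$ policies. □

## 4. The optimality gap

We now allow any $K$ and any risk functional as in Section 2. Fix $L>0$, and let $\mathcal L$ range over the finite families of affine functions whose gradients have norm at most $L$. Define

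$$
G_K=\sup_{\mathcal L}\ \min_{\mathcal S\subseteq\mathcal L,\,|\mathcal S|\le K}\big(\rho(f_{\mathcal S})-\rho(f_{\mathcal L})\big),
$$

$$
H_K=\sup_{\mathcal L,\,\mathbb Q}\ \min_{\mathcal S\subseteq\mathcal L,\,|\mathcal S|\le K}\mathbb E_{\mathbb Q}[f_{\mathcal S}-f_{\mathcal L}],
$$

where $\mathbb Q$ ranges over the undominated worst-case distributions of $f_{\mathcal L}$. The quantity $G_K$ is the largest optimality gap of (DPO$_K$). In $H_K$, nature must keep its best reply to the fully adaptive problem, and the policies are tailored to that known distribution.

**Theorem 3.** *There is a universal constant $A$ such that, for all positive integers $K$, $R$ and $K'\ge Ad^2RK\log(2K)$,*

$$
H_K\le G_K\qquad\text{and}\qquad G_{K'}\le R\,H_K+6L\operatorname{diam}(\Xi)\,(2/3)^R .
$$

*In particular, for each $a>0$ we have $G_K\le K^{-a+o(1)}$ if and only if $H_K\le K^{-a+o(1)}$.*

The proof rounds random sets of policies by means of $\varepsilon$-nets, as in [5]. The $\varepsilon$-net theorem [17, Theorem 10.2.4] states that, for $\varepsilon\le1/2$, every finitely supported distribution on $\mathbb R^n$ has $O(n\varepsilon^{-1}\log\varepsilon^{-1})$ support points that meet all closed halfspaces of probability at least $\varepsilon$.

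**Proof.** The first inequality holds because $\mathbb Q$ is a subgradient of $\rho$ at $f_{\mathcal L}$.

For the second, fix a family $\mathcal L_0$ with minimum $f_0$, and discard the members that attain the minimum nowhere on $\Xi$. Every member of $\operatorname{conv}\mathcal L_0$ then lies between $f_0$ and $f_0+D$, where $D=2L\operatorname{diam}(\Xi)$.

Given a finite family $\mathcal L_t\subseteq\operatorname{conv}\mathcal L_0$ with minimum $f_t$, consider the functions $\frac12(f_t+\mathbb E[f_{\mathcal S}])$, where $\mathcal S$ is a random nonempty subset of $\mathcal L_t$ of size at most $K$. They form a polytope. Let $f_{t+1}$ minimize $\rho$ over this polytope, and let $\mathcal S_t$ be the associated random subset. Then $f_{t+1}\ge f_t$, and $f_{t+1}$ is the minimum of a finite family $\mathcal L_{t+1}\subseteq\operatorname{conv}\mathcal L_t$.

Lemma 2 with $\mu=0$ gives an undominated worst-case distribution $\mathbb Q$ of $f_{t+1}$ such that

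$$
\mathbb E_{\mathbb Q}[2f_{t+1}-f_t]\le\mathbb E_{\mathbb Q}[f_{\mathcal S}]\qquad\forall\,\mathcal S\subseteq\mathcal L_t,\ |\mathcal S|\le K .
$$

By the definition of $H_K$, some $K$ members of $\mathcal L_{t+1}$ have an expected minimum of at most $\mathbb E_{\mathbb Q}[f_{t+1}]+H_K$. The expected minimum is concave in each member, so we can replace them one at a time by members of $\mathcal L_t$ without increasing it. Therefore

$$
\rho(f_{t+1})-\rho(f_t)\le\mathbb E_{\mathbb Q}[f_{t+1}-f_t]\le H_K ,
$$

and $\rho(f_R)\le\rho(f_0)+RH_K$.

For each $\xi$, the random variable $f_{\mathcal S_t}(\xi)-f_t(\xi)$ is nonnegative and has mean $2(f_{t+1}(\xi)-f_t(\xi))$. By Markov's inequality, $\mathcal S_t$ meets the halfspace

$$
\{\ell:\ \ell(\xi)\le3f_{t+1}(\xi)-2f_t(\xi)\}\subset\mathbb R^{d+1}
$$

with probability at least $1/3$. A uniformly chosen member of $\mathcal S_t$ lies in it with probability at least $1/(3K)$. The $\varepsilon$-net theorem thus provides $O(dK\log 2K)$ members of $\mathcal L_t$ whose minimum is at most $3f_{t+1}-2f_t$ throughout $\Xi$.

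Let $\mathcal N$ be the union of these sets for $t=0,\dots,R-1$, and set $e_t=f_R-f_t$. Then $0\le e_t\le D$, $e_R=0$ and

$$
f_{\mathcal N}\le f_R+\min_{t<R}\,(2e_t-3e_{t+1}).
$$

At a given $\xi$, either some term in the minimum is nonpositive, or $e_{t+1}<\frac23e_t$ for all $t$. In the latter case the last term satisfies $2e_{R-1}\le3(2/3)^RD$. In both cases $f_{\mathcal N}\le f_R+3(2/3)^RD$.

Finally, each member of $\mathcal N$ is a convex combination of at most $d+2$ members of $\mathcal L_0$, and it majorizes their minimum. This yields $O(d^2RK\log2K)$ original policies with the required risk. The last assertion follows by taking $R$ proportional to $\log K$. □

## 5. Examples

**Moment ambiguity.** Let $\mathcal P$ be a nonempty set that prescribes the mean and the covariance matrix, and let $\rho$ be the worst-case expectation. All members of $\mathcal P$ are undominated by Lemma 1(a). Hence $\kappa=\infty$ as soon as one of them has infinite support, although Carathéodory's theorem gives every instance a worst-case distribution with $O(d^2)$ atoms.

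Now let $\mathcal P$ be a nonempty set given by upper bounds on the expectations of continuous convex functions, and let $U(z)=\max_{i\le I}(s_iz+t_i)$ with $0\le\min_is_i\le1\le\max_is_i$. Dualizing over $\theta$ in (1) gives

$$
\rho(f)=\max\Big\{\sum_i\int(s_if+t_i)\,d\mu_i:\ \mu_i\ge0,\ \ \sum_i\mu_i\in\mathcal P,\ \ \sum_is_i\mu_i(\Xi)=1\Big\}.
$$

Thus $c(\mathbb Q)$ is the minimum of $-\sum_it_i\mu_i(\Xi)$ over the feasible $(\mu_i)$ with $\sum_is_i\mu_i=\mathbb Q$. Contracting each $\mu_i$ to its barycenter preserves both feasibility and this value. Hence $m\le I$, and the remark after Proposition 1 recovers [13, Theorem 2].

That theorem does not extend to smooth disutility functions. Take $\Xi=[1,2]$, the single constraint $\mathbb E[\xi]=3/2$ and $U(z)=e^z-1$, so that $\rho(f)=\sup_{\mathbb P}\log\mathbb E_{\mathbb P}[e^f]$. Let $g=\log\xi$, and let $\mathbb Q$ have density $2\xi/3$. Choosing $\mathbb P$ uniform and applying Jensen's inequality gives $\rho(f)\ge\rho(g)+\mathbb E_{\mathbb Q}[f-g]$ for all $f$. Thus $\mathbb Q$ is exposed, and $\kappa=\infty$.

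**Data-driven ambiguity.** Let $\Xi$ be a polytope, and let $\zeta_1,\dots,\zeta_n$, $n\ge2$, be distinct samples in its interior. We shift the origin to their mean and set $\hat\sigma^2=\frac1n\sum_i\|\zeta_i\|^2$.

**Corollary 1.** *Let $\rho$ be the worst-case expectation over the distributions on $\Xi$ within distance $r$ of the empirical distribution.*

*(a) For the Euclidean type-2 Wasserstein distance and $0<r<\hat\sigma$, we have $\kappa=n(d+1)-1$.*

*(b) For the total variation distance and $0<r<1/n$, we have $\kappa=n+d+1$.*

**Proof.** (a) Contract the mass shipped from each sample to its barycenter. This shows that every member of the ball is dominated by a distribution $\frac1n\sum_i\delta_{\xi_i}$ with

$$
\frac1n\sum_i\|\xi_i-\zeta_i\|^2\le r^2. \tag{4}
$$

Hence $\rho$ is tame and $m\le n$. If the $\xi_i$ are distinct and (4) is strict, we can shrink them towards their mean. Therefore $\Sigma_n$ lies in finitely many spheres of dimension $nd-1$, and $\nu\le n(d+1)-1$.

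For the converse, choose $\lambda>0$ with $\lambda\hat\sigma/(1+\lambda)=r$. The interior points $\xi_i=\zeta_i/(1+\lambda)$ make (4) tight, and $g=-\lambda\|\cdot\|^2/2$ satisfies

$$
\nabla g(\xi_i)=\xi_i-\zeta_i\qquad\forall i. \tag{5}
$$

For any nearby tuple that makes (4) tight, we can restore (5) by adding small affine functions, multiplied by fixed smooth cutoffs around the $n$ points. This keeps $g$ strongly concave. By (5), each $\xi_i$ maximizes $g-\frac12\|\cdot-\zeta_i\|^2$, so the tuple maximizes $\sum_ig(\xi_i)$ subject to (4). Its distribution is therefore exposed. Thus $\dim\Sigma_n=nd-1$, and Theorem 2 applies.

(b) Here $\rho(f)=\frac1n\sum_if(\zeta_i)+r\,(\max_\Xi f-\min_if(\zeta_i))$, which is tame. The mass outside the samples can be contracted to one point, so $\nu\le n+1+d$. For any $z\in\Xi$ other than a sample, $g=-\|\cdot-z\|^2$ exposes a distribution with support $\{\zeta_1,\dots,\zeta_n,z\}$. Hence $\dim\Sigma_{n+1}=d$, and Theorem 2 applies. □

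**Nonconvex uncertainty sets.** The Helly number $h(S)$ is the supremum of the sizes of the finite *critical* families of convex sets. Such a family has no common point in $S$, while each proper subfamily has one. Call a finite set $F\subseteq S$ *empty* if no $z\in S$ lies in $\operatorname{conv}(F\setminus\{z\})$. Let $\mathcal E_j(S)\subseteq S^j$ be the set of tuples that enumerate an empty set of size $j$.

**Corollary 2.** *Let $S\subseteq\mathbb R^d$ be nonempty and closed, and assume that its intersection with every closed ball is semialgebraic. Then*

$$
h(S)=\sup_{j\ge1}\ \big(j+\dim\mathcal E_j(S)\big).
$$

**Proof.** A critical family of size $N\ge2$ has witnesses $z_k\in S$ that lie in all members except the $k$-th. It remains critical if its $i$-th member is replaced by the polytope $\operatorname{conv}\{z_k:k\ne i\}$. Both sides of the formula are therefore suprema of the corresponding quantities for the intersections of $S$ with balls. We may thus assume that $S$ is compact. Let $\Xi$ be a ball containing $S$, and consider the tame functional $\rho(f)=\max_Sf$.

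We first show that $h(S)=\kappa$. An irredundant affine family yields the critical halfspaces $\{\ell_k\ge v\}$ for $v$ slightly above its risk, so $\kappa\le h(S)$. Conversely, describe a critical family of polytopes by finitely many affine inequalities $\ell\ge0$. The minimum of these functions has negative risk, and the same holds for at most $\kappa$ of them. At most $\kappa$ of the polytopes then already have no common point in $S$, so $h(S)\le\kappa$.

Next, a distribution $\mathbb Q$ with finite support $F\subseteq S$ is undominated if and only if $F$ is empty. If $z\in S\cap\operatorname{conv}(F\setminus\{z\})$, some mass can be contracted to $z$. If $F$ is empty, then any $\mathbb Q'\preceq\mathbb Q$ on $S$ is supported on $S\cap\operatorname{conv}F=F$. Testing with convex functions that vanish at all but one point of $F$ gives $\mathbb Q'\le\mathbb Q$, and hence $\mathbb Q'=\mathbb Q$. Thus $\Sigma_j=\mathcal E_j(S)$, and Theorem 2 settles the case $m<\infty$.

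If $m=\infty$, Lemma 3 provides exposed distributions with arbitrarily large supports. Each such support consists of maximizers of a strictly concave function over $S$, so its finite subsets are empty. Both sides of the formula are then infinite. □

For discrete $S$, Corollary 2 reduces to Hoffman's characterization [14]. For $S=\mathbb Z^p\times\mathbb R^n$, an empty set has at most $2^p$ points, because two points whose integer parts have equal parity have their midpoint in $S$. Choosing an arbitrary point above each vertex of $\{0,1\}^p$ gives an empty set with $n2^p$ degrees of freedom. The formula thus returns $h(S)=(n+1)2^p$, which contains the theorems of Helly and Doignon [8] and their mixed-integer extension [3,14].
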